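# Lift-and-Project Cuts for Max-Cut: Circulant and Even-Faced Toroidal Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford (2001) proved that the odd bicycle wheel and 2-circulant inequalities for the max-cut problem are simple disjunctive cuts, so that a class containing them can be separated in polynomial time. We extend this separation result to inequalities with arbitrary rational coefficients and unbounded treewidth.

Call a valid inequality *toroidal* if its support has a cellular embedding in the torus with an even number of positive edges on every face. We show that one fixed level of the Sherali–Adams hierarchy implies every toroidal inequality. Hence a class containing all toroidal inequalities and all simple cuts can be separated in polynomial time, without knowledge of an embedding. The level is a very large absolute constant. For the Poljak–Turzík circulant inequalities, of any chord length, linked disjunctions on nine vertices suffice.

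**Keywords:** integer programming, cutting planes, lift-and-project, max-cut problem, graphs on surfaces

## 1. Introduction

A family of cutting planes is useful only if violated members can be found. This can be $\mathcal{NP}$-hard even when the family is highly structured. One remedy is to embed it in a larger family produced by a general technique, such as *disjunctive programming* (Balas, 1979) or *lift-and-project* (Sherali and Adams, 1990).

Letchford (2001) applied this remedy to six combinatorial optimization problems. For max-cut he treated the odd bicycle wheel inequalities and the circulant inequalities with chords of length two. Faster algorithms and generalizations followed (Letchford and Sørensen, 2014; Kaparis and Letchford, 2018; Kaparis et al., 2022). Both of his families have supports of bounded treewidth. This is not true of the general circulant inequalities of Poljak and Turzík (1992), whose supports are grids on the torus.

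The aim of this paper is to strengthen the max-cut part of Letchford's result. We show that linked disjunctions on a bounded number of vertices imply *every* valid inequality whose signed support has an even-faced embedding in the torus. There is no restriction on its size or coefficients. All circulant inequalities are included, and for these we obtain a small explicit bound.

Section 2 describes the relaxation. Section 3 proves the results, first for grids and then for general toroidal graphs. Section 4 compares them with earlier work, and Section 5 discusses their limitations.

## 2. Notation and definitions

We write $[A]$ for the indicator of a statement $A$. A cut in the complete graph on $V$ is given by $\sigma\in\{\pm1\}^V$, and its incidence vector has entries $x_{uv}=[\sigma(u)\ne\sigma(v)]$. Let $P_I$ be the convex hull of these vectors, and let $P$ be the relaxation given by the triangle inequalities. A *simple cut* is an inequality which, for some edge $e$, is valid for both $P\cap\{x_e=0\}$ and $P\cap\{x_e=1\}$.

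Fix $d\ge3$. For every $U\subseteq V$ with $|U|\le d$, take the disjunction whose terms are the sign patterns on $U$. Give the terms weights forming a probability distribution, and require any two of these distributions to agree on their common vertices. Such a system defines a linear functional $\mathbb E$ on sums of functions which each depend on at most $d$ signs. We call $\mathbb E$ a *level-$d$ functional*, and put

$$P^{(d)}:=\{x:\ x_{uv}=\mathbb E[\sigma(u)\neq\sigma(v)]\text{ for some level-}d\text{ functional }\mathbb E\}.$$

This is the Sherali–Adams relaxation in its local distribution form. It contains $P_I$.

**Proposition 1.** *For fixed $d$, the separation problem for $P^{(d)}$ can be solved in polynomial time. If $d\geq5$, every simple cut is valid for $P^{(d)}$.*

**Proof:** Membership is a linear feasibility problem of polynomial size, and Farkas' Lemma gives a violated inequality when it is infeasible. For the second claim, condition on the value of $\sigma(u)\sigma(v)$. Each value of positive probability leaves consistent distributions on triples, hence a point of $P$ with $x_{uv}\in\{0,1\}$. The original point is a convex combination of these. □

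A sum of functions of $\pm1$ variables is *$d$-narrow* if there is a sequence of sets of at most $d$ variables such that

- each summand depends only on the variables in one set, and
- each variable belongs to consecutive sets.

The next lemma is known (Wainwright and Jordan, 2004; see also Bienstock and Ozbay, 2004).

**Lemma 1.** *Let $f$ be $d$-narrow and everywhere non-negative. Replace each variable by some $\pm\sigma(v)$, repetitions being allowed. Then $\mathbb Ef\ge0$ for every level-$d$ functional.*

**Proof:** The functional gives consistent distributions on the sets. Sample the sets in order, each conditionally on its intersection with the previous one. This produces a single distribution with all the given marginals, and $\mathbb Ef$ is the mean of $f$ under it. □

A true inequality $f\geq g$ is called *narrow* if $f-g$ is $d$-narrow, with $d$ bounded by an absolute constant. A non-negative combination of narrow inequalities is *derivable*. By Lemma 1, derivable inequalities are preserved by $\mathbb E$ at some fixed level.

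An inequality is derivable *under a condition* if it is derivable after multiplication by the indicator of the condition. Multiplying by a non-negative function of boundedly many variables preserves derivability, since those variables can be added to every set.

## 3. Analysis of toroidal inequalities

Consider an inequality which is valid for $P_I$ and has the form

$$\sum_{e\in E^+}w_ex_e-\sum_{e\in E^-}w_ex_e\le w_0,\tag{1}$$

with rational data and $w_e\ge0$ for all edges $e$. We call it *toroidal* if the graph with edge set $E^+\cup E^-$ has a cellular embedding in the torus in which every facial walk uses an even number of edges of $E^+$. Parallel edges and edges of weight zero are allowed. Switching preserves this property.

For example, let $k,r\ge2$ be even, let $n=kr+1$, and let $v_1,\dots,v_n$ be distinct vertices, indexed modulo $n$. The *circulant* inequality (Poljak and Turzík, 1992) is

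$$\sum_{i=1}^n x_{v_i,v_{i+1}}+\sum_{i=1}^n x_{v_i,v_{i+r}}\le 2n-k-r.\tag{2}$$

Its support is a quadrangulation of the torus, so it is toroidal. Letchford's result concerns the case $r=2$.

**Theorem 1.** *There is an absolute constant $d_0$ such that every toroidal inequality is valid for $P^{(d_0)}$.*

**Theorem 2.** *All circulant inequalities (2), and all their switchings, are valid for $P^{(9)}$.*

Together with Proposition 1, Theorem 1 gives:

**Corollary 1.** *One can separate in polynomial time over a class of valid inequalities containing all toroidal inequalities and all simple cuts.*

### 3.1. Grid inequalities

From now on $(x,y)$ denotes a point of $\mathbb Z^2$. Fix integers $r,k>s\ge1$ and put

$$\alpha=(r,-s),\qquad \beta=(s,k),\qquad \Lambda=\mathbb Z\alpha+\mathbb Z\beta,\qquad n=rk+s^2 .$$

The *grid* is the square lattice graph taken modulo $\Lambda$. The translates of

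$$\big([0,r)\times[0,k)\big)\ \cup\ \big([r,r+s)\times[k-s,k)\big)\tag{3}$$

by $\Lambda$ tile the plane. So the integer points of (3) represent the $n$ vertices.

A *colouring* is a map $\sigma:\mathbb Z^2\to\{\pm1\}$ with $\sigma(z+\alpha)=\sigma(z+\beta)=-\sigma(z)$. It is determined by $n$ free signs, on which level-$d$ functionals are defined as before. An edge is *crossed* if its ends have opposite signs. Let $N_h$ and $N_v$ be the numbers of crossed horizontal and vertical edges of the grid. The *grid inequality* is

$$\varphi:=N_h+N_v-k-r\ge0 .$$

**Theorem 3.** *There is an absolute constant $d$ such that $\mathbb E\varphi\ge0$ for all $r,k>s\ge1$ and all level-$d$ functionals.*

A quarter turn exchanges $r$ and $k$, so we may assume $r\ge k$. The case $r\ge400s$ is proved in Subsection 3.2, and the case $r<400s$ in Subsection 3.4. Translations act on colourings as a finite group and preserve $\varphi$. After averaging, we may therefore assume that $\mathbb E$ is translation-invariant.

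The grid contains a planar $r\times k$ grid, so its treewidth is unbounded. The next result shows that grid inequalities do not decompose into smaller inequalities on the same graph.

**Proposition 2.** *If $\gcd(k,s)=\gcd(r,s)=1$, the grid inequality induces a facet of the cut polytope of the grid.*

**Proof:** Validity follows from Theorem 3. Put
$$\psi^\pm(x,y)=\big((k\pm s)x\pm(r\mp s)y\big)/n .$$
The colourings $(-1)^{\lfloor\psi^\pm\rfloor}$ have $N_h=k\pm s$ and $N_v=r\mp s$, so they are tight. At the origin, the crossed edges are the left and lower ones for $\psi^+$, and the left and upper ones for $\psi^-$. Reversing the sign of that vertex gives two more tight colourings.

Suppose a weighted count of crossed edges is constant on tight colourings. Translating the colourings above shows that opposite edges at every vertex have equal weights. By coprimality, the horizontal edges form one cycle, and so do the vertical edges. Thus there is one horizontal weight and one vertical weight. Comparing $\psi^+$ with $\psi^-$ shows that they are equal. □

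For a path $I$, let $N(I)$ be its number of crossed edges, and let $D(I)$ indicate that its ends have opposite signs. Its *excess* is $N(I)-D(I)\geq0$. The excess of a path is at least the total excess of any edge-disjoint subpaths. The segment from $z$ to $z'$ is written $\langle z,z'\rangle$.

By (3), the edges of the grid are partitioned into the following segments:

- *rows* $R_y=\langle(0,y),(r,y)\rangle$ for $0\le y<k-s$;
- *long rows* $R_y=\langle(0,y),(r+s,y)\rangle$ for $k-s\le y<k$;
- *columns* $C_x=\langle(x,0),(x,k)\rangle$ for $0\le x<r$;
- *stubs* $C_x=\langle(x,k-s),(x,k)\rangle$ for $r\le x<r+s$.

Write $b(x)=\sigma(x,0)$ and $\ell(y)=\sigma(0,y)$. The right end of $R_y$ has sign $-\ell(y+s)$ if $y<k-s$, and sign $\ell(y+s-k)$ otherwise. The top of $C_x$ has sign $-b(x-s)$. The bottom of a stub $C_x$ has sign $b(x-r-s)$.

### 3.2. Long grids

Assume $r\geq400s$. The plan is to derive $\varphi\ge0$ up to an error at one place, while saving terms of the same kind at many other places. Translation invariance then lets the savings pay for the error.

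For $z\in\mathbb Z^2$ define:

- $T(z)=D(I)(N(I)-1)$, where $I=\langle z,z+(0,k)\rangle$;
- $a(z)$, the excess of $\langle z,z+(s,0)\rangle$;
- $F(z)$, the indicator that at least 6 of the 30 consecutive segments of length $s$ making up $\langle z,z+(30s,0)\rangle$ have $D=1$;
- $W(z)=N\langle z-(s,0),z+(30s,0)\rangle$;
- $\pi_y(z)=(1-s/k)\,F(z+(0,y))\,(2-W(z)/2)$.

The inequalities $T\ge0$ and $a\geq0$ are narrow, and $F(z)$ depends on 31 signs. Unless otherwise indicated, sums over $y$ run from $0$ to $k-1$.

**Lemma 2.** *Let $u$ be an integer with $s\le u\le r-33s$. Under the condition $b(-s)=b(0)$, the following inequality is derivable:*

$$\varphi\ge\sum_{x=0}^{r-1}T(x,0)+\frac1s\sum_y\sum_{x=u+30s}^{u+32s-1}a(x,y)+\sum_y\pi_y(u,0)-\frac{3r+10s}{4}\,T(0,0)-s\,a(-s,0).\tag{4}$$

**Proof:** Multiply all signs by $b(0)$, so that $b(-s)=b(0)=\ell(0)=1$ and $\ell(k)=-1$. Then $Q:=T(0,0)/2$ is the number of changes from $-1$ to $1$ going up $C_0$.

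For $y<k-s$ put
$$p_y=[\ell(y)=1,\ \ell(y+s)=-1],\qquad q_y=[\ell(y)=-1,\ \ell(y+s)=1].$$
For a long row put $p_y=[\ell(y)=\ell(y+s-k)]$ and $q_y=0$. Thus the ends of $R_y$ have equal signs exactly when $p_y+q_y=1$.

For a column $C_x$, define
$$c(x,y)=D\langle(x,0),(x,y)\rangle+D\langle(x,y),(x,k)\rangle-1=\tfrac12\sigma(x,y)\big(b(x-s)-b(x)\big).$$

For $0\le\xi<s$, let $X_\xi$ be the set of $x\in[0,r)$ congruent to $\xi$ modulo $s$. Let $x^*\in[r,r+s)$ be in the same residue class. If $y<k-s$, put $c^*_\xi(y)=D(C_{x^*})$. Otherwise let $c^*_\xi(y)$ be the sum of $D$ over the two parts into which $(x^*,y)$ divides the stub $C_{x^*}$. Finally, put
$$b_0=b(\xi-s),\qquad b'=b(x^*-r-s),\qquad \varepsilon_\xi=[b_0=-1]+[b'=-1].$$
Both $b_0$ and $b'$ are signs on $\langle(-s,0),(0,0)\rangle$, whose ends are positive. Hence $\varepsilon_\xi\le\min\{2,a(-s,0)\}$.

*Step 1: rows.* Let
$$G_{y\xi}=\pi_y(u,0)+\sum_{x\in X_\xi,\ u+30s\le x<u+32s}a(x,y).$$
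We claim that

$$N(R_y)-1-G_{y\xi}+q_y+p_y\Big(\sum_{x\in X_\xi}c(x,y)+c^*_\xi(y)+\varepsilon_\xi\Big)\ge0.\tag{5}$$

Let $x_1<\dots<x_J$ be the members of $X_\xi$ with $b(x)\ne b(x-s)$. Mark the ends of $R_y$ and the points $(x_i,y)$. If the row is long, mark $(x^*,y)$ also. Let $\nu$ be the number of sign changes in the sequence of marked points.

We first check that $N(R_y)-\nu\ge G_{y\xi}$. The left-hand side is the total excess of the segments between consecutive marked points. The segments defining the terms $a(x,y)$ have no marked interior point, so each contributes its excess. If $\pi_y(u,0)>0$, then $W(u,0)\le3$ and $F(u,y)=1$. In that case $\langle(u,y),(u+30s,y)\rangle$ has at most three marked interior points and at least six crossed edges. Its parts then contribute a further excess of at least $2\ge\pi_y(u,0)$.

If $p_y=0$, then $\nu+q_y\geq1$, and (5) follows. So let $p_y=1$. Write $b_i=b(x_i)$ for $1\le i\le J$; the top of the stub then has sign $-b_J$. Let $\mu_0,\dots,\mu_{J+1}$ be the signs at the first $J+2$ marked points. Summation by parts gives

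$$\sum_{x\in X_\xi}c(x,y)=\frac{\mu_0b_0-\mu_{J+1}b_J}{2}+\Sigma,\qquad \Sigma:=\frac12\sum_{i=0}^Jb_i(\mu_{i+1}-\mu_i).$$

If the row is not long, then $\mu_0=\mu_{J+1}=1$, $\Sigma\ge-\nu$ and $c^*_\xi(y)=(1+b'b_J)/2$. If it is long, then $c^*_\xi(y)=1+\mu_{J+1}(b_J-b')/2$, and so

$$\sum_{x\in X_\xi}c(x,y)+c^*_\xi(y)=1+\frac{\mu_0(b_0-b')}{2}+\Big(\Sigma+\frac{b'(\mu_0-\mu_{J+1})}{2}\Big).$$

The bracket is at least $-\nu$, because the right end also has sign $\mu_0$. In both cases $\sum_x c(x,y)+c^*_\xi(y)\ge1-\varepsilon_\xi-\nu$. This proves (5).

*Step 2: columns and stubs.* For $0\le\eta<s$, let $Y_\eta$ be the set of $y\in[0,k)$ congruent to $\eta$ modulo $s$. Let $y^*$ be its largest element, and put
$$\bar y=y^*+s-k,\qquad \Omega_\eta=[\ell(\eta)=1]+[\ell(\bar y)=-1].$$
The map $\eta\mapsto\bar y$ permutes $\{0,\dots,s-1\}$. Hence $\sum_\eta\Omega_\eta=s$ identically.

Let $p(Y_\eta)$ and $q(Y_\eta)$ be the sums of $p_y$ and $q_y$ over $Y_\eta$. Telescoping gives
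$$\Omega_\eta=p(Y_\eta)-q(Y_\eta)+2[\ell(y^*)=1,\ \ell(\bar y)=-1].$$
We have $q(Y_\eta)\le Q$. Since $\bar y<y^*$, the last indicator vanishes when $Q=0$. As $0\le\Omega_\eta\le2$, it follows that
$$p(Y_\eta)\le\Omega_\eta+Q,\qquad |p(Y_\eta)-\Omega_\eta|\le(1+\Omega_\eta/2)Q .$$

For a column, the number $\min\{1,\,N(C_x)-1-T(x,0)\}$ lies in $[-1,1]$ and bounds every $c(x,y)$ from above. Therefore

$$\sum_{y\in Y_\eta}p_yc(x,y)\le\Omega_\eta\big(N(C_x)-1-T(x,0)\big)+(1+\Omega_\eta/2)Q.\tag{6}$$

Similarly $0\le c^*_\xi(y)\le\min\{2,N(C_{x^*})\}$, which gives

$$\sum_{y\in Y_\eta}\Big(q_y+p_y\big(c^*_\xi(y)+\varepsilon_\xi\big)\Big)\le\Omega_\eta\big(N(C_{x^*})+a(-s,0)\big)+5Q.\tag{7}$$

*Step 3: summation.* The proofs of (5)–(7) remain valid when the signs on the segments concerned are independent variables, apart from the stated identifications of ends. All three inequalities are narrow:

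- For (5), scan $R_y$ and the line $y=0$ together from the left, retaining the most recent signs in the class $\xi$. Keep throughout the ends of the row, the signs defining $F$, $c^*_\xi$ and $\varepsilon_\xi$, and $b(0)$, $b(-s)$.
- For (6), scan $C_0$ and $C_x$ together upwards, retaining the most recent signs in the class $\eta$. Keep throughout their ends and $\ell(\eta)$, $\ell(\bar y)$.
- For (7), scan $C_0$ in the same way, then the stub, then $\langle(-s,0),(0,0)\rangle$. Keep throughout their ends and the signs defining $\Omega_\eta$, $c^*_\xi$ and $\varepsilon_\xi$.

Now add (5) over all $(y,\xi)$, (6) over all $(x,\eta)$ and (7) over all $(\xi,\eta)$, and divide by $s$. Using $\sum_\eta\Omega_\eta=s$, the error terms total $(3r/2+5s)Q+s\,a(-s,0)$. The result is (4). □

The next lemma deals with the case in which many short segments have ends of opposite sign. Put

$$\Psi=\sum_{x=30s}^{r-1}T(x,0)+\frac1k\sum_y\sum_{x=61s}^{63s-1}a(x,y)+\sum_y\pi_y(31s,0).$$

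**Lemma 3.** *The inequality $F(0,0)(\varphi-\Psi)\ge-\sum_y\pi_y(0,-y)$ is derivable.*

**Proof:** Let $z$ run over the $n$ vertices. We first derive

$$\sum_zD\langle z,z+(0,k)\rangle\le k\Big(N_v-\sum_{x=0}^{r-1}T(x,0)\Big).\tag{8}$$

Divide each segment on the left at the ends of columns and stubs, and bound $D$ by its sum over the resulting parts, of which there are at most three. The parts lying in a column $C_x$ are the whole column and $k-1$ complementary pairs. The whole column, and each pair, contributes at most $N(C_x)-T(x,0)$. Each edge of a stub lies in $k$ parts. These bounds are narrow, and they add up to (8).

Next, we have the identities
$$D\langle z,z+(0,k)\rangle+D\langle z-(s,0),z\rangle=1,\qquad \sum_zD\langle z-(s,0),z\rangle=sN_h-\sum_za(z).$$
Substituting them into (8) gives
$$\varphi\ge\sum_{x=0}^{r-1}T(x,0)+\frac1k\sum_za(z)+\Big(1-\frac sk\Big)(N_h-k-s).$$

By (3), a half-open $r\times k$ box contains no two equivalent points. So both $N_h\ge\sum_yW(0,-y)$ and $N_h\ge6\sum_yF(31s,y)$ are derivable. Averaging them and using $s<k$, we obtain
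$$N_h-k-s\ge\sum_y\big(W(0,-y)/2-2\big)+3\sum_yF(31s,y).$$
Substitute this above, note that $\pi_y(31s,0)\le3(1-s/k)F(31s,y)$, and multiply by $F(0,0)$. □

**Proof of Theorem 3 for $r\ge400s$:** For $1\le j\le30$ let $S_j=\langle((j-1)s,0),(js,0)\rangle$. If $F(0,0)=1$, set all $\omega_j=0$. Otherwise, let $(\omega_j)$ be the uniform distribution on those indices with $D(S_j)=0$; there are at least 25 of them. Then
$$\sum_j\omega_j=1-F(0,0),\qquad 0\le\omega_j\le1/25,$$
and each $\omega_j$ depends on 31 signs.

Apply Lemma 2 with the origin moved to $(js,0)$ and with $u=(31-j)s$. Discarding some non-negative terms, we derive
$$\omega_j(\varphi-\Psi)\ge-\frac1{25}\Big(\frac{3r+10s}{4}\,T(js,0)+s\,a((j-1)s,0)\Big).$$

Add these 30 inequalities to that of Lemma 3 and apply $\mathbb E$. By translation invariance, $\bar T=\mathbb ET(z)\geq0$, $\bar a=\mathbb Ea(z)\ge0$ and $\mathbb E\pi_y(z)$ do not depend on $z$. The terms in $\pi_y$ cancel, leaving
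$$\mathbb E\varphi\ge(r-30s)\bar T+2s\bar a-\frac65\Big(\frac{3r+10s}{4}\bar T+s\bar a\Big)=\Big(\frac r{10}-33s\Big)\bar T+\frac45s\bar a\ge0.\qquad\square$$

### 3.3. Circulant inequalities

When $s=1$ the argument simplifies, and no lower bound on $r/s$ is needed.

**Proof of Theorem 2:** Take $s=1$. A cut $\sigma_0$ gives the colouring $\sigma(x,y)=(-1)^{x+y}\sigma_0(v_{x+ry})$, under which (2) becomes $\varphi\ge0$. Switching only changes the signs in this substitution. We split on the value of $b(-1)b(0)$.

*Case One: $b(-1)=b(0)$.* Use the notation of Lemma 2. Inequality (5) holds with $G_{y\xi}$ replaced by zero, for every $r$. Here $\varepsilon_0=0$, $c_0^*(y)=N(C_r)$, $\sum_yq_y=Q$ and $\sum_yp_y=1+Q$. In place of (6) and (7) we therefore have
$$\sum_yp_yc(x,y)\le N(C_x)-1-T(x,0)+Q,\qquad \sum_y\big(q_y+p_yN(C_r)\big)\le N(C_r)+2Q.$$
Adding over all rows and columns gives
$$\varphi\ge\sum_{x=0}^{r-1}T(x,0)-(r/2+1)\,T(0,0).\tag{9}$$

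The row inequalities are 9-narrow. Keep $b(-1)$, $b(0)$, $b(r-1)$ and the two ends of the row, and scan with two consecutive signs on each of two lines. The column inequalities are 8-narrow, keeping $b(-1),b(0),b(x-1),b(x)$. The stub inequality is 5-narrow.

*Case Two: $b(-1)\neq b(0)$.* Now $T(0,0)=0$. Add the 6-narrow inequalities
$$N\langle(0,y),(r,y)\rangle+D\langle(0,y),(0,y+1)\rangle\ge1\qquad(1\le y<k),$$
$$N(C_x)+D\langle(x-1,0),(x,0)\rangle\ge1+T(x,0)\qquad(1\le x<r).$$
They use each edge of the grid once, except for the four sides of the square $[-1,0]\times[0,1]$. One of those sides is crossed, so at least two are. Adding this last inequality again gives (9).

Thus (9) is preserved by level-9 functionals, and $\mathbb E\varphi\ge(r/2-1)\bar T\ge0$. □

### 3.4. Short grids

Assume now $s<k\le r<400s$. We use two circulations of bounded complexity, one of which gives an exact bound on any given colouring. One translate of their support is then used to choose the circulation on another translate.

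Orient the edges rightwards and upwards. The *displacement* of a circulation $f$ on the grid is the pair formed by its totals on horizontal and on vertical edges. Put $\|f\|_\sigma=\sum_e|f(e)|D(e)$.

**Lemma 4.** *For every colouring $\sigma$ there is a linear function $\psi$ such that $i=\psi(\alpha)$ and $j=\psi(\beta)$ are odd integers, and $\|f\|_\sigma\ge|\psi(z)|$ for every circulation $f$ of displacement $z$.*

**Proof:** Every face has an even number of crossed edges, so their duals form an Eulerian subgraph on the torus. Give it an Eulerian orientation. This defines $h:\mathbb Z^2\to\mathbb Z$, which increases by one on crossing a dual edge from left to right and is constant along uncrossed edges.

We have $\sigma=\pm(-1)^h$. Also $h(z+\lambda)-h(z)=\psi(\lambda)$ for $\lambda\in\Lambda$, where $\psi$ is linear. Hence $i$ and $j$ are odd. The bound follows by summing $f(e)$ times the increment of $h$ along $e$. □

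Say that $\sigma$ has *type* $+$ or $-$ if it admits such a $\psi$ with $ij>0$ or $ij<0$, respectively. Since $\psi(n,0)=ki+sj$ and $\psi(0,n)=rj-si$, we have

$$\begin{aligned}\text{type }+:&\quad|\psi(n,n)|\ge k+r,&&|\psi(n,0)|\ge k+s;\\ \text{type }-:&\quad|\psi(n,-n)|\ge k+r,&&|\psi(0,n)|\ge r+s.\end{aligned}\tag{10}$$

**Lemma 5.** *There are circulations $f^\pm$ of displacement $(n,\pm n)$ such that:*

1. *$f^\pm\ge0$ on horizontal edges, and $\pm f^\pm\ge0$ on vertical edges;*
2. *$\min\{|f^+|,|f^-|\}\ge0.999\max\{|f^+|,|f^-|\}$ on every edge;*
3. *each is a linear combination of boundedly many horizontal segments of length $O(r)$ and vertical segments of length $O(k)$, with absolute implied constants.*

**Proof:** Let $m$ be a large constant and $M=5m+2$. By (3), every $2r\times2k$ box contains a point of $\Lambda$. So we can choose $(A_1,B_1),(B_2,A_2)\in\Lambda$ with
$$Mr\le A_1\le(M+2)r,\quad0\le B_1\le2k,\qquad Mk\le A_2\le(M+2)k,\quad0\le B_2\le2r.$$
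For $1\le t\le m$, also choose $(x_t,-y_t)\in\Lambda$ with $0\le x_t\le2r$ and $5tk\le y_t\le(5t+2)k$.

The segment $\langle(0,y_t-B_1),(0,y_t)\rangle$, followed by $\langle(x_t,0),(x_t+A_1,0)\rangle$, is a closed walk on the torus. Let $g_1$ be the average of these $m$ walks. Their vertical parts are disjoint subsegments of $\{0\}\times[3k,Mk]$, and their horizontal parts all contain $[2r,Mr]\times\{0\}$.

Define $g_2$, of displacement $(B_2,A_2)$, in the same way with the axes exchanged. Then $0\le g_2\le g_1/m$ on horizontal edges and $0\le g_1\le g_2/m$ on vertical edges. With $\Delta=A_1A_2-B_1B_2$, the circulations
$$f^\pm=\frac n\Delta\big((A_2\mp B_2)g_1+(\pm A_1-B_1)g_2\big)$$
have the required displacements.

Since $1\le r/k\le400$, the ratio $A_1/A_2$ is bounded above and below by absolute constants, and $B_1/A_1$ and $B_2/A_2$ are $O(1/m)$. Hence $f^\pm=(1+O(1/m))\,nA_2g_1/\Delta$ on horizontal edges, and $f^\pm=\pm(1+O(1/m))\,nA_1g_2/\Delta$ on vertical edges. A sufficiently large absolute constant $m$ gives all three properties. □

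**Proof of Theorem 3 for $r<400s$:** Put $f_h=(f^++f^-)/2$ and $f_v=(f^+-f^-)/2$. Their displacements are $(n,0)$ and $(0,n)$, and $|f_h|+|f_v|=\max\{|f^+|,|f^-|\}$. By (10) and Lemma 5, for either sign,

$$\|f^\pm\|_\sigma\ge0.999\big(\|f_h\|_\sigma+\|f_v\|_\sigma\big)\ge0.999(k+r).\tag{11}$$

Let $Z$ consist of the ends of the segments in Lemma 5 and the vertices where a horizontal segment meets a vertical one. By (3), a horizontal segment with at most $r$ vertices meets a vertical segment with at most $k$ vertices at most once. So $|Z|$ is bounded. The set $Z$ divides the support into paths, on each of which $f^+$ and $f^-$ are constant.

For each sign pattern on $Z$, fix an extension $\sigma^*$ having at most one crossed edge on each of these paths, and fix a type of $\sigma^*$. This defines a sign $\tau(\sigma)$ which depends only on $\sigma|_Z$. Note that $\|f_h\|_{\sigma^*}\le\|f_h\|_\sigma$, and likewise for $f_v$.

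Let $\theta$ be a type of $\sigma$. If $\tau(\sigma)\ne\theta$, applying (10) to both $\sigma$ and $\sigma^*$ gives $\|f_h\|_\sigma\ge k+s$ and $\|f_v\|_\sigma\ge r+s$. In that case, for either sign,

$$\|f^\pm\|_\sigma\ge0.999(k+r+2s).\tag{12}$$

Write $\sigma_z$ for the translate of $\sigma$ by $z$. It also has type $\theta$. We claim that, for all $z$ and $z'$,

$$\|f^{\tau(\sigma_{z'})}\|_{\sigma_z}+\|f^{\tau(\sigma_z)}\|_{\sigma_{z'}}\ge2(k+r).\tag{13}$$

If $\tau(\sigma_z)=\tau(\sigma_{z'})=\theta$, this follows from (10). Otherwise one term satisfies (12) and the other satisfies (11). This suffices, because $k+r+s<801s$.

Inequality (13) is narrow. Indeed, take the union of the two translated supports. Remove the two translates of $Z$ and the boundedly many further vertices where horizontal and vertical segments meet. What remains is a disjoint union of paths, which can be scanned while the removed vertices are kept.

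Finally, by Lemma 5, the average of $\|f^\pm\|_{\sigma_z}$ over the $n$ vertices $z$ equals $N_h+N_v$ for either sign. Averaging (13) over $z$ and $z'$ therefore derives $2\varphi\ge0$. □

### 3.5. General toroidal inequalities

Let (1) be toroidal, with embedded graph $G$. Lift $G$ to a graph $\tilde G$ in the plane, and identify the group $\Gamma\cong\mathbb Z^2$ of covering translations with the first homology group of the torus.

All faces are even, so there is a sign function $\zeta$ on the vertices of $\tilde G$ which changes exactly along the lifts of $E^+$. It satisfies $\zeta(v+\lambda)=\chi(\lambda)\zeta(v)$ for some homomorphism $\chi:\Gamma\to\{\pm1\}$. Multiplication by $\zeta$ identifies cuts with sign functions $\sigma$ on $\tilde G$ obeying the same rule. Inequality (1) becomes

$$\sum_ew_eD(e)\ge L,\qquad L:=w(E^+)-w_0.\tag{14}$$

We may assume $L>0$. Then $\chi$ is non-trivial, since otherwise a constant $\sigma$ would violate (14).

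**Lemma 6.** *There are a basis $\alpha,\beta$ of $\Gamma$ with $\chi(\alpha)=\chi(\beta)=-1$, and rational circulations $g_h,g_v$ on $G$ with $|g_h|+|g_v|\le w$, whose homology classes are $k\alpha+s\beta$ and $-s\alpha+r\beta$. Here $k+r=L$, and either $s=0$ and $k,r\geq0$, or $0<s<\min\{k,r\}$.*

**Proof:** Let $K$ be the set of homology classes of real circulations $f$ with $|f|\le w$. It is a centrally symmetric rational polytope. Call $\psi\in\Gamma^*=\mathrm{Hom}(\Gamma,\mathbb Z)$ *admissible* if $(-1)^\psi=\chi$. The admissible functions form a coset of $2\Gamma^*$.

By network flow duality, $\max_{z\in K}\psi(z)$ is the minimum of $\sum_{uv}w_{uv}|h(u)-h(v)|$ over integer functions $h$ on $\tilde G$ with $h(v+\lambda)=h(v)+\psi(\lambda)$. For admissible $\psi$, we can apply (14) to $(-1)^h$. Hence the maximum is at least $L$.

We now adapt an argument of Doignon (1973) and Bell (1977). Take a smallest family $z_1,\dots,z_m$ of rational points of $K$ such that each admissible $\psi$ has $|\psi(z_t)|\ge L$ for some $t$. Scale down each $z_t$ in turn as far as this property allows. Minimality of $m$ and discreteness of the values $\psi(z_t)$ give admissible functions $\psi_t$ with
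$$\psi_t(z_t)=L,\qquad|\psi_t(z_{t'})|<L\quad(t'\ne t).$$

Every point of $\mathrm{conv}\{\pm\psi_t\}$ other than these $2m$ points has absolute value less than $L$ on all the $z_t$, so it is not admissible. In particular the $2m$ points are distinct modulo $4\Gamma^*$, since otherwise a midpoint would be admissible. The coset has four such classes, so $m\le2$.

*Case One: $m=1$.* Write $z_1$ as a positive multiple of a primitive class $\alpha$. Then $\chi(\alpha)=-1$, for otherwise some admissible $\psi$ would vanish on $\alpha$. The least value of $|\psi(\alpha)|$ over admissible $\psi$ is then 1, so $z_1=L\alpha$. Extend $\alpha$ to a basis with $\chi(\beta)=-1$, and take $k=L$, $r=s=0$ and $g_v=0$.

*Case Two: $m=2$.* The parallelogram with vertices $\pm\psi_1,\pm\psi_2$ contains no other point of the coset. Hence $(\psi_1\pm\psi_2)/2$ form a basis of $\Gamma^*$. Let $\alpha,\beta$ be the dual basis. Then $\chi(\alpha)=\chi(\beta)=-1$, and
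$$z_1=p_1\alpha+p_2\beta,\qquad z_2=p_3\alpha-p_4\beta,\qquad p_1+p_2=p_3+p_4=L,$$
with all $p_i>0$. Exchanging $\alpha$ and $\beta$ and negating $z_2$ if necessary, we may assume $p_3\ge p_1$.

Let $f_1,f_2$ be rational circulations with $|f_t|\le w$ in the classes $z_1,z_2$. Put $g_h=(f_1+f_2)/2$ and $g_v=(f_1-f_2)/2$. Then $|g_h|+|g_v|=\max\{|f_1|,|f_2|\}\le w$. The classes are as required, with $s=(p_3-p_1)/2$, $k=p_1+s$ and $r=p_4+s$. □

**Proof of Theorem 1:** Scale (14) so that $w,g_h,g_v,k,r,s$ are integral. Draw each vertex of $G$ as a disc and each edge $e$ as a band with $w_e$ lanes. Place $g_h$ and $g_v$ on distinct lanes.

For each circulation separately, join incoming to outgoing lanes without crossings inside the discs. This gives disjoint simple closed curves. On the torus, the non-contractible ones are parallel. Discard the contractible curves and any oppositely oriented pairs. We obtain two systems $\mathcal H$ and $\mathcal V$ of coherently oriented parallel curves, in the classes of $g_h$ and $g_v$.

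If $s=0$, there are $k+r=L$ curves, each of class $\alpha$ or $\beta$. Each has an odd number of crossed edges, and the resulting inequality $N\ge1$ is narrow. Their sum derives (14).

Let $s>0$. Among pairs of systems in these classes, drawn on distinct lanes and meeting transversally inside discs, choose one with fewest intersections. In the plane, every lift of a curve of $\mathcal H$ meets every lift of a curve of $\mathcal V$, because their directions differ. We claim that they meet exactly once.

Otherwise there is a disc bounded by one arc of each kind; take a minimal one. A lift entering this disc would have to enter and leave through the side of the other kind, creating a smaller disc. So the disc is a face of the arrangement. Its corners are distinct on the torus, since no non-zero translation preserves both lifts. Exchanging its two sides between $\mathcal H$ and $\mathcal V$ removes two intersections and preserves the classes. This contradiction proves the claim.

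The lifts of each system are disjoint and linearly ordered, so together they form a square lattice. Index the lifts of $\mathcal V$ by $x$ and those of $\mathcal H$ by $y$. With $\det(\alpha,\beta)=1$ and suitable directions of indexing, a translation $\lambda$ shifts $(x,y)$ by
$$\big(\det(\lambda,-s\alpha+r\beta),\ \det(k\alpha+s\beta,\lambda)\big).$$
This is $(r,-s)$ for $\lambda=\alpha$, and $(s,k)$ for $\lambda=\beta$. The arrangement on the torus is therefore the grid of Subsection 3.1.

Give each intersection the sign of the vertex of $\tilde G$ whose disc contains it. This is a colouring of the grid, and a level-$d$ functional on cuts induces one on these colourings. Each grid edge follows a walk $I$ in $G$, and the inequality $N(I)\ge D(I)$ is narrow. Together these walks use each edge $e$ at most $w_e$ times. By Theorem 3,
$$\mathbb E\sum_ew_eD(e)\ge\mathbb E(N_h+N_v)\ge k+r=L.\qquad\square$$

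## 4. Other separation techniques

The closest earlier results concern (2) with $r=2$. Poljak and Turzík (1992) showed that separation over exactly that class is $\mathcal{NP}$-hard, and Letchford (2001) separated a superclass. Letchford and Sørensen (2014) and Kaparis and Letchford (2018) gave faster algorithms. Kaparis et al. (2022) treated a larger family built on the 2-circulant inequalities. For any fixed $r$ or $k$, Lemma 1 already applies to (2), at a level which grows with that parameter. We know of no earlier polynomial-time result covering (2) when both parameters are unbounded.

A second line of work asks when the triangle inequalities suffice. They do so for planar supports (Barahona and Mahjoub, 1986). They also suffice on the projective plane and the Klein bottle when the odd cycles are the one-sided cycles (Lins, 1981; Schrijver, 1989). Guenin (2001) characterized such signed graphs by the exclusion of an odd $K_5$ minor. On the torus the triangle inequalities fail, since (2) with $k=r=2$ is the $K_5$ inequality. Theorem 1 shows that, for even-faced embeddings, a bounded amount of lifting repairs this failure.

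Optimizing over one given even-faced toroidal graph is a minimum homologous subgraph problem, which is solvable in polynomial time (see Chambers et al., 2019). That does not give Corollary 1, where the support, its embedding and the coefficients are all unknown.

Several ideas in Subsection 3.5 are borrowed. The link between toroidal graphs, planar norms and grids is developed by Schrijver (1993) and de Graaf and Schrijver (1994). Taking the half-sum and half-difference of two flows is standard for two-commodity problems (Sakarovitch, 1973). The removal of intersections is the usual bigon argument (Farb and Margalit, 2012).

## 5. Discussion and conclusions

We have shown that a single polynomial-size linear program implies all toroidal inequalities for the max-cut problem. These include all circulant inequalities and the grid facets of Proposition 2.

The results have limitations. The constant $d_0$ is far too large for computation, and even $P^{(9)}$ is a large linear program. The separation algorithm may return an inequality which is not toroidal. Our derivations also link many disjunctions, and we do not know whether simple cuts alone would imply the same inequalities.

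It would be useful to find the least level that implies (2), and a combinatorial separation algorithm for a class containing it. We also do not know whether Theorem 1 extends to even-faced embeddings in every fixed surface. The reduction to grids used here is special to the torus.
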